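# On the Best Combination Weights for Diffusion Learning under Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how well diffusion strategies can track a drifting concept when their combination weights are chosen optimally. Let $\delta$ be the ratio of drift to gradient noise. An isolated learner has excess-risk of order $\delta$. We show that every sufficiently large connected network admits weights with excess-risk of order $\delta^{5/4}$, and that this exponent cannot be improved. On a ring of $N$ learners the optimal order is $\delta N^{-1/2}+\delta^{6/5}N^{-1/15}+\delta^{5/4}$ for every $N$, whereas doubly-stochastic weights reach only $\delta N^{-1/2}+\delta^{6/5}$. Doubly-stochastic weights can therefore lose an unbounded factor even for identical learners on a symmetric network.

## 1. Introduction

A learner that follows a moving target must forget old data. Its step-size sets the length of its memory, and a short memory leaves much of the gradient noise unaveraged. A network can compensate by averaging over nodes, provided that each sample spreads before it is forgotten.

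Towfic, Chen and Sayed [1] studied diffusion strategies for strongly convex risks whose common minimizer performs a random walk. They required only that the network be connected and that the combination matrices be left-stochastic. For stationary data they showed that doubly-stochastic weights do at least as well as non-cooperation, and they used such weights in their simulations. Their tracking bound, however, does not improve with the number of nodes, and it is of order $\delta$ at the best step-size.

For a fixed network and a vanishing step-size, the weights matter to first order only through their Perron vector. For identical learners the uniform vector is best [2], which supports the doubly-stochastic choice. Under drift the step-size cannot vanish, and a large network need not be in this regime. Vogels, Hendrikx and Jaggi [3] described the other regime, for symmetric weights, by an *effective number of neighbors*. Li, Lei and Wu [4] use a closely related quantity for individual nodes, also with symmetric weights. On a long ring with the usual weights and memory $T$, this number is of order $T^{1/2}$.

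Dropping symmetry alone is known not to help mixing on a ring: Gerencsér [5] proved that every doubly-stochastic chain there needs order $N^2$ steps. Faster schemes add state variables or messages [6, 7], and thus change the algorithm. Weights that are not doubly-stochastic are known to help when the agents differ in noise level [2] or in their share of the objective [8].

In comparison to these works, we keep the algorithm of [1], take identical learners as the hard case, and optimize over *all* of its admissible weights. Our question is this: how much tracking accuracy does connectivity alone guarantee, and do doubly-stochastic weights deliver it? We find that the guarantee is of order $\delta^{5/4}$, and that they do not. On the ring, the best weights raise the effective number of neighbors from $T^{1/2}$ to $T^{2/3}$. They also reach centralized performance with memory $N^{5/3}$ instead of $N^2$. Each of these exponents is optimal.

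## 2. Problem Formulation and Algorithm

There are $N$ learners on a connected undirected graph. At time $i$, node $k$ has a risk $J_{k,i}:\mathbb R^M\to\mathbb R$, and all these risks have the same minimizer $\boldsymbol w_i^o$. As in [1], the excess-risks of a node and of the network are

$$\mathrm{ER}_k(i)=\mathbb E\{J_{k,i}(\boldsymbol w_{k,i-1})-J_{k,i}(\boldsymbol w^o_i)\},\qquad \mathrm{ER}(i)=\frac1N\sum_{k=1}^N\mathrm{ER}_k(i).$$

The nodes run the Adapt-then-Combine (ATC) strategy

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\big[\nabla J_{k,i-1}(\boldsymbol w_{k,i-1})+\boldsymbol v_{k,i}\big],\qquad \boldsymbol w_{k,i}=\sum_\ell a_{\ell k}\boldsymbol\psi_{\ell,i},\tag{1}$$

where $\boldsymbol v_{k,i}$ is the gradient noise. The matrix $A=[a_{\ell k}]$ is *admissible* if it is non-negative, its columns sum to one, and $a_{\ell k}=0$ unless $\ell=k$ or $\ell$ is adjacent to $k$. The iterates $\boldsymbol\psi_{k,i}$ follow the Combine-then-Adapt (CTA) strategy, to which our results also apply.

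## 3. Excess-Risk, Noise Gain, and Main Assumptions

Let $\mathcal H_i$ contain the risks and iterates up to time $i$. The initial errors have finite second moments.

**Assumption 1.** $\lambda_{\min}I\le\nabla^2J_{k,i}(w)\le\lambda_{\max}I$ for all $k,i,w$, with $\lambda_{\min}>0$.

**Assumption 2.** $\boldsymbol w^o_i=\boldsymbol w^o_{i-1}+\boldsymbol q_i$, where $\boldsymbol q_i$ has covariance $Q$. Given $\mathcal H_{i-1}$, the vectors $\boldsymbol q_i,\boldsymbol v_{1,i},\dots,\boldsymbol v_{N,i}$ have zero mean and are pairwise uncorrelated. Moreover,
$$\mathbb E\|\boldsymbol v_{k,i}\|^2\le\alpha\,\mathbb E\|\boldsymbol w^o_{i-1}-\boldsymbol w_{k,i-1}\|^2+\sigma_v^2 .$$

This is the model of [1] with uncorrelated noise across nodes. Some such condition is needed, since a common noise cannot be averaged out. We measure excess-risk in units of $\sigma_v^2/\lambda_{\min}$ and set

$$T=\frac1{\mu\lambda_{\min}},\qquad \rho=1-\frac1T,\qquad \delta^2=\frac{\lambda_{\min}^2\mathrm{Tr}(Q)}{\sigma_v^2},\qquad T_0=2\max\Big\{\frac{\lambda_{\max}}{\lambda_{\min}},\frac{\alpha}{\lambda_{\min}^2}\Big\}.$$

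The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $T_0$ in statements about excess-risk. Elsewhere they are absolute.

The matrix $P=A^{\mathsf T}$ defines a random walk on the network. Define the *noise gain* at node $k$, and a smoothed version of it, by

$$K(k)=\sum_{t\ge0}\rho^{2t}\sum_\ell P^t(k,\ell)^2,\qquad \widetilde K(k)=K(k)+\frac1T\sum_{t\ge1}\rho^{t-1}(P^tK)(k).$$

Thus $K(k)$ is the discounted expected number of collisions of two independent walks started at $k$. The ratio $T/K(k)$ plays the role of the effective number of neighbors in [3]. For $T\ge2$ we have $1\le K(k)\le T$.

**Lemma 1 (Excess-risk in terms of noise gain).** *Under Assumptions 1–2, for every admissible $A$ and $T\ge T_0$,*

$$\limsup_{i\to\infty}\mathrm{ER}_k(i)\lesssim \frac{\widetilde K(k)}{T^2}+\delta^2T.\tag{2}$$

*For the risks $J_{k,i}(w)=\frac{\lambda_{\min}}2\|w-\boldsymbol w_i^o\|^2$, with independent noise of variance $\sigma_v^2$ and $T\ge2$,*

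$$\lim_{i\to\infty}2\,\mathrm{ER}_k(i)=\frac1{T^2}\sum_{t\ge1}\rho^{2t-2}\sum_\ell P^t(k,\ell)^2+\frac{\delta^2}{1-\rho^2}+\delta^2.\tag{3}$$

*For these risks and any step-size, the term $t=1$ is a lower bound on $2\,\mathrm{ER}_k(i)$ for $i\ge2$.*

*Proof.* Put $\boldsymbol e_{k,i}=\boldsymbol w_i^o-\boldsymbol w_{k,i}$. By the mean-value theorem there are symmetric matrices $\boldsymbol H_{\ell,i-1}$, with spectrum in $[\lambda_{\min},\lambda_{\max}]$, such that

$$\boldsymbol e_{k,i}=\sum_\ell P(k,\ell)\big[(I-\mu\boldsymbol H_{\ell,i-1})\boldsymbol e_{\ell,i-1}+\mu\boldsymbol v_{\ell,i}+\boldsymbol q_i\big].\tag{4}$$

For the quadratic risks, $I-\mu\boldsymbol H_{\ell,i-1}=\rho I$. Unrolling (4) gives a sum of uncorrelated terms, which proves the last two claims.

In general, $T\ge T_0$ gives $\|I-\mu\boldsymbol H_{\ell,i-1}\|\le\rho$ and $\mu^2\alpha\le1/(2T)$. As in [1], Jensen's inequality yields

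$$\max_k\mathbb E\|\boldsymbol e_{k,i}\|^2\le\Big(1-\frac1{2T}\Big)\max_k\mathbb E\|\boldsymbol e_{k,i-1}\|^2+\mu^2\sigma_v^2+\mathrm{Tr}(Q).$$

Hence $\limsup_i\mu^2\mathbb E\|\boldsymbol v_{k,i}\|^2\le2\mu^2\sigma_v^2+\mathrm{Tr}(Q)$.

Let $\boldsymbol y_{k,i}$ start from zero and solve (4) with the same $\boldsymbol v$ and $\boldsymbol q$, but with $\rho I$ in place of $I-\mu\boldsymbol H$. Unrolling gives

$$Y(k)^2:=\limsup_i\mathbb E\|\boldsymbol y_{k,i}\|^2\le8\mu^2\sigma_v^2K(k)+5T\,\mathrm{Tr}(Q).$$

The difference $\boldsymbol z=\boldsymbol e-\boldsymbol y$ satisfies

$$\boldsymbol z_{k,i}=\sum_\ell P(k,\ell)\big[(I-\mu\boldsymbol H_{\ell,i-1})\boldsymbol z_{\ell,i-1}-\mu(\boldsymbol H_{\ell,i-1}-\lambda_{\min}I)\boldsymbol y_{\ell,i-1}\big].$$

By Minkowski's inequality,

$$\limsup_i\big(\mathbb E\|\boldsymbol z_{k,i}\|^2\big)^{1/2}\le\frac{\lambda_{\max}}{\lambda_{\min}}\sum_{t\ge1}\frac{\rho^{t-1}}T(P^tY)(k).$$

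The weights $\rho^{t-1}/T$ sum to one, so we may square this bound using Jensen's inequality. The unnormalized excess-risk is at most $\frac{\lambda_{\max}}2(\mathbb E\|\boldsymbol e_{k,i-1}\|^2+\mathrm{Tr}(Q))$, and (2) follows. ∎

A related comparison with a linear recursion appears in [4], for symmetric weights and Lipschitz Hessians.

The CTA error is the bracket in (4). Hence (2) also holds for CTA, and (3) holds with the double sum replaced by $K(k)$.

## 4. Stationary Environments

When $Q=0$, Lemma 1 reduces the choice of weights to the minimization of the noise gain. We first solve this problem on the ring.

**Theorem 1 (Optimal noise gain of the ring).** *Consider the ring with $N\ge3$ nodes. Let $T\ge2$ and*
$$\Phi(N,T)=\frac TN+\frac{T^{1/2}}{N^{1/6}}+T^{1/3}.$$

*(a) Every admissible $A$ has $K(k)\gtrsim\Phi(N,T)$ at every node.*

*(b) Some admissible $A$ has $K(k)\lesssim\Phi(N,T)$ at every node.*

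*(c) The minimum of $\frac1N\sum_kK(k)$ over doubly-stochastic admissible $A$ is of order $T/N+T^{1/2}$.*

*Proof.* See Appendix A for (a) and (c), and Appendix B for (b). ∎

Centralized processing corresponds to $K\asymp T/N$. A ring can attain this order exactly when $\mu\lambda_{\min}\lesssim N^{-5/3}$. With doubly-stochastic weights it needs $\mu\lambda_{\min}\lesssim N^{-2}$.

The weights in (b) carry estimates around the ring in one direction. Along the way they pass through short segments with symmetric weights, which we call *pools*. A pool of $d$ nodes spreads arrival times over about $d^2$ steps, and the transport turns this into a spread over about $d^2$ nodes. Pools also hold samples for a long time, which raises the noise gain, so large pools must be rare. Rare slow regions similarly widen a random walk in a random environment [9].

The same design works along a spanning tree.

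**Theorem 2 (Noise gain of large connected networks).** *Let $T\ge2$ and $L=\lceil2T\ln T\rceil$. Suppose that a connected network has a node $c$ such that either $c$ has at least $T$ neighbors, or at most $N/T$ nodes lie within distance $L$ of $c$. Then some admissible $A$ satisfies*
$$\frac1N\sum_k\widetilde K(k)\lesssim T^{1/3}.$$
*Such a node exists if the diameter is at least $(2L+1)\lceil T\rceil$, and also if $N\ge T^{L+2}$.*

*Proof.* See Appendix B.4. ∎

The constructions use zero weights. Since $K$ and $\widetilde K$ are continuous in $A$, the bounds also hold for suitable matrices whose permitted entries are all positive.

## 5. Non-Stationary Environments

Fix $\lambda_{\min},\lambda_{\max},\alpha,\sigma_v^2$ and $Q$. For a graph $G$, define

$$\mathrm{ER}^\star(G)=\inf_{A,\mu}\ \sup\ \limsup_{i\to\infty}\mathrm{ER}(i),$$

where $A$ is admissible and the supremum is over all problems satisfying Assumptions 1–2. Define $\mathrm{ER}^{\rm ds}(G)$ in the same way with doubly-stochastic $A$. All our lower bounds use the quadratic problem of Lemma 1, in which the learners are identical.

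**Theorem 3 (Optimal tracking on the ring).** *For the ring with $N\ge3$ nodes and $0<\delta\le1$,*

$$\boxed{\ \mathrm{ER}^\star\asymp\frac{\delta}{\sqrt N}+\frac{\delta^{6/5}}{N^{1/15}}+\delta^{5/4},\qquad \mathrm{ER}^{\rm ds}\asymp\frac\delta{\sqrt N}+\delta^{6/5}.\ }$$

*Proof.* On a ring, $\sum_\ell P(k,\ell)^2\ge1/3$. By Lemma 1, a step-size with $T<2$ therefore gives excess-risk $\gtrsim1$. For $T\ge2$, the double sum in (3) is at least $\max\{K(k)-1,1/3\}\ge K(k)/4$.

By Lemma 1 and Theorem 1, the best excess-risk at memory $T\ge2$ is thus at least of order

$$\frac1{NT}+\frac1{N^{1/6}T^{3/2}}+\frac1{T^{5/3}}+\delta^2T,$$

and this order is attained when $T\ge T_0$. The three decreasing terms meet $\delta^2T$ at

$$T=\delta^{-1}N^{-1/2},\qquad T=\delta^{-4/5}N^{-1/15},\qquad T=\delta^{-3/4},$$

respectively. Let $T^\star\ge1$ be the largest of these values. The sum is always at least $\delta^2T^\star$, and it is $\lesssim\delta^2T^\star$ at $T=\max\{T^\star,T_0\}$.

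The doubly-stochastic case follows in the same way from Theorem 1(c). The matrix that attains it has the same gain at every node. ∎

The ring therefore tracks at the centralized order $\delta/\sqrt N$ up to $N\asymp\delta^{-6/13}$. Its excess-risk then falls as $N^{-1/15}$ until $N\asymp\delta^{-3/4}$. With doubly-stochastic weights, all improvement ends at $N\asymp\delta^{-2/5}$.

**Theorem 4 (What connectivity guarantees).** *Let $0<\delta\le1$ and $T=\max\{T_0,\delta^{-3/4}\}$. Every network satisfying the hypothesis of Theorem 2 has $\mathrm{ER}^\star\lesssim\delta^{5/4}$. For every $N\ge T^{L+2}$, the maxima over connected graphs on $N$ nodes satisfy*

$$\boxed{\ \max_G\mathrm{ER}^\star(G)\asymp\delta^{5/4},\qquad\max_G\mathrm{ER}^{\rm ds}(G)\asymp\delta.\ }$$

*Proof.* Theorem 2 and (2) give $\mathrm{ER}^\star\lesssim T^{-5/3}+\delta^2T\lesssim\delta^{5/4}$. The ring gives the matching lower bound. Taking $A=I$ with memory $\max\{T_0,1/\delta\}$ gives $\mathrm{ER}^{\rm ds}\lesssim\delta$.

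For the last lower bound take a star, and note that $N\ge\max\{5,1/\delta\}$. If $A$ is doubly-stochastic, the probabilities of moving from the leaves to the center sum to at most one. So at least half of the leaves have $P(k,k)\ge1-2/(N-1)$. At any memory $T'\ge2$, (3) gives excess-risk

$$\gtrsim\frac{\min\{T',N\}}{T'^2}+\delta^2T'\gtrsim\delta.$$

For $T'<2$, the term $t=1$ alone is $\gtrsim1$. ∎

## 6. General Discussion

The bound of [1] is of the right order if only connectivity is known and the weights are doubly-stochastic. The left-stochastic weights that [1] also allows improve its exponent from $1$ to $5/4$. This agrees with the small step-size theory [2], which applies when the term $T/N$ dominates. The weights in Theorem 1(b) give up a constant factor in that term in order to reduce the others by a power of $N$ or $T$.

The results concern orders of magnitude, and we have not optimized the constants. On a long ring the improvement is a factor of order $\delta^{-1/20}$, which grows slowly. The size threshold that covers all graphs in Theorem 4 is very large, although $N\gtrsim\delta^{-3/4}$ suffices on a ring. The weights are designed with knowledge of the graph and the step-size. The lower bounds cover ATC and CTA with one fixed non-negative matrix and a common step-size. They do not cover gradient exchange, a second combination step, or additional state.

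## 7. Conclusion

We found the optimal order of the tracking excess-risk of diffusion on rings of every size, and in the worst case over large connected networks. Attaining it can require weights that are not doubly-stochastic, even when nothing distinguishes one learner from another.

## Appendix A. Lower Bounds on the Noise Gain

Let $p_x^\pm$ be the probabilities of stepping from $x$ to $x\pm1$. The Cauchy–Schwarz inequality gives $K(k)\ge T/(2N)$, so it remains to obtain the other terms of $\Phi$.

In A.1–A.4 we assume $p_x^\pm>0$, which is enough by continuity. We lift the walk to $\mathbb Z$, which can only decrease $K$. Put $\varepsilon=1/(T-1)$, so that $\rho=1/(1+\varepsilon)$. Since $K\ge1$, we may assume $\varepsilon\le1/16$.

### A.1. Reduction to one frequency

Run the walk from $k$ in continuous time, with jump rates $p_x^\pm$, and let $\pi_\tau$ be its law at time $\tau$. For $s=\varepsilon+\mathrm i\theta$ with $\theta>0$, put

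$$u_x=\int_0^\infty e^{-s\tau}\pi_\tau(x)\,d\tau,\qquad E(\theta)=\sum_x|u_x|^2.$$

The number $e^{-\varepsilon\tau}\pi_\tau(x)$ is the mean of $\rho^tP^t(k,x)$ when $t$ is Poisson with mean $(1+\varepsilon)\tau$. Apply Jensen's inequality to its square, integrate in $\tau$, and use Plancherel's theorem. This gives $K(k)\ge\frac1\pi\int_0^\infty E(\theta)\,d\theta$.

Each $|u_x|$ is non-increasing in $\theta$. To see this, confine the walk to a finite interval by suppressing jumps out of it. Its negative generator $\mathcal G$ is tridiagonal and diagonally similar to a symmetric positive semi-definite matrix. By Cramer's rule, $u_x$ is a constant times $\det(sI+\mathcal G')/\det(sI+\mathcal G)$, where $\mathcal G'$ omits the sites from $k$ to $x$.

By eigenvalue interlacing, $|u_x|$ is then a constant times a product of factors $|s+\gamma'|/|s+\gamma|$ with $\gamma'\ge\gamma\ge0$, and factors $1/|s+\gamma|$ with $\gamma\ge0$. All of these are non-increasing in $\theta$. Letting the interval grow proves the claim. Therefore

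$$K(k)\ge\theta E(\theta)/\pi\qquad\text{for every }\theta>0.\tag{5}$$

### A.2. A recursion for the phase

Fix $0<\theta\le1$ and let $V_x=s\sum_{y\ge x}u_y$. Since $s\sum_yu_y=1$, a translation and possibly a reflection arrange that $k\in\{-1,0\}$ and $|V_0|\ge1/2$. For $x\ge0$, summing the forward equations over the sites beyond $x$ gives

$$V_{x+1}=p_x^+u_x-p_{x+1}^-u_{x+1}.$$

With $W_x=u_x/V_{x+1}$ and $Z_x=u_x/V_x$, we obtain

$$V_x=(1+sW_x)V_{x+1},\qquad Z_x=\frac1{s+1/W_x},\qquad p_x^+W_x=1+p_{x+1}^-Z_{x+1}.\tag{6}$$

On a finite interval, $Z=1/s$ at the right endpoint. Backward induction in (6) shows that $W_x$ and $Z_x$ have arguments in $[-\arg s,0]$, that $|Z_x|\le1/\varepsilon$, and that $1\le|W_x|\le(1+1/\varepsilon)/p_x^+$. These bounds pass to the limit. Since $V_0\neq0$, they also show that no $V_x$ vanishes.

Write $W_x=r_xe^{-\mathrm i\phi_x}$ and $\chi_x=-\arg Z_x$. Then $r_x\ge1$ and $\phi_x,\chi_x\in[0,\pi/2)$. The number $sW_x$ lies in the first quadrant and has imaginary part at most $\theta r_x$. Hence

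$$0\le\chi_x-\phi_x=\arg(1+sW_x)\le\theta r_x.\tag{7}$$

Multiply the last equation in (6) by $e^{\mathrm i\chi_{x+1}}$ and take imaginary parts. This gives $p_x^+r_x\sin(\chi_{x+1}-\phi_x)=\sin\chi_{x+1}$. Thus $\chi_{x+1}\ge\phi_x$, and

$$\chi_{x+1}-\phi_x\ge\frac{\sin\phi_x}{r_x}\ge\frac{\phi_x}{2r_x}.\tag{8}$$

Define

$$\xi_x=|1+sW_x|^2-1=2r_x(\varepsilon\cos\phi_x+\theta\sin\phi_x)+|s|^2r_x^2,\qquad \zeta_x=2\theta r_x\phi_x+\theta^2r_x^2.$$

By (7) and $\phi/2\le\sin\phi\le\phi$,

$$\chi_x^2-\phi_x^2\le\zeta_x,\qquad \zeta_x/2\le\xi_x\le\zeta_x+2\varepsilon r_x+\varepsilon^2r_x^2.\tag{9}$$

By (8), $\chi_{x+1}^3-\phi_x^3\ge\frac32\phi_x^3/r_x$. Also $\chi_x^3-\phi_x^3\le\frac32\chi_x(\chi_x^2-\phi_x^2)$. Together with (9), these give the telescoping inequality

$$\frac{\phi_x^3}{r_x}\le\frac23\big(\chi_{x+1}^3-\chi_x^3\big)+\chi_x\zeta_x.\tag{10}$$

We will combine it with Hölder's inequality,

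$$\sum r_x\phi_x\le\Big(\sum\phi_x^3/r_x\Big)^{1/3}\Big(\sum r_x^2\Big)^{2/3}.\tag{11}$$

### A.3. The term $T^{1/3}$

Since $\xi_x\ge\varepsilon^2$, there is a first $n\ge0$ with $\sum_{x=0}^n\xi_x\ge1$. We claim that

$$\sum_{x=0}^n|u_x|^2\gtrsim\min\Big\{\max\Big(\frac1\varepsilon,\frac1{\varepsilon^2(n+1)}\Big),\ \theta^{-3/2}\Big\}.\tag{12}$$

Note that $|s|^{-2}$ is at least half of the right side. By (6), $|V_x|^2\ge1/(4e)$ for $0\le x\le n$.

If $\xi_n>1$, then $|s|r_n>\sqrt2-1$. So $|u_n|\ge|V_n|/(|s|+1/r_n)\gtrsim1/|s|$, and (12) holds.

Otherwise $\sum_{x=0}^n\xi_x\le2$, so also $|V_{n+1}|\gtrsim1$. The left side of (12) is then $\gtrsim S:=\sum_{x=0}^nr_x^2$. By (9) and (10), $\sum_{x=0}^n\phi_x^3/r_x\lesssim1$. Using (11),

$$1\le\sum_{x=0}^n\xi_x\lesssim\varepsilon\sum_{x=0}^nr_x+\theta S^{2/3}+|s|^2S.$$

One of the three terms on the right is $\gtrsim1$. Since $\sum r_x\le\min\{S,\sqrt{(n+1)S}\}$, each possibility implies (12).

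Taking $\theta=\varepsilon^{2/3}$ in (12) and (5) gives $K(k)\gtrsim\varepsilon^{-1/3}\asymp T^{1/3}$. Periodicity has not been used, so this bound holds for every nearest-neighbor chain on $\mathbb Z$ and every starting point.

### A.4. The term $T^{1/2}N^{-1/6}$

We may assume $\varepsilon N\le1$, since otherwise A.3 suffices. In this subsection, unmarked sums run over $0\le x<N$.

Let $g_x$ be the value of $u_x$ for the walk started at $x$. It is $N$-periodic in $x$. By the strong Markov property, $u_x=h_xg_x$, where $h_x$ is the Laplace transform of the hitting time of $x$. For $x\ge k$, $h_x$ is a product of one-step hitting transforms, each of modulus at most one. Let $\kappa$ be their product over one period. Then

$$u_{x+N}=\kappa u_x\quad(x\ge0),\qquad |\kappa||g_x|\le|u_x|\le|g_x|\quad(0\le x<N).\tag{13}$$

Consequently $V_{x+N}=\kappa V_x$, and $W_x$ is periodic. By (6), $|\kappa|^2\ge e^{-\Xi}$, where $\Xi=\sum\xi_x$.

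*Attenuation over one period.* Define $R\ge1$ by $NR^2=\sum r_x^2$. We claim that

$$D:=\sum\zeta_x\lesssim\theta^2N^{4/3}R^3.\tag{14}$$

This is immediate if $\sum r_x\phi_x\le\theta NR^2$. Otherwise $D\le3\theta\sum r_x\phi_x$. Let $\phi_*=\min_x\phi_x$. By (8) and (9), $\chi_x^2\le\phi_x^2+\zeta_x\le\chi_{x+1}^2+\zeta_x$. Iterating up to the next site where $\phi$ is minimal gives $\chi_x^2\le\phi_*^2+D$ for all $x$.

If $\phi_*^2\le D$, summing (10) gives $\sum\phi_x^3/r_x\le\sqrt2D^{3/2}$. Then (11) gives $D\lesssim\theta D^{1/2}(NR^2)^{2/3}$, which implies (14).

If $\phi_*^2>D$, then $\phi_x\le\sqrt2\phi_*$ for all $x$. Summing (7) and (8) gives $\frac12\phi_*\sum1/r_x\le\theta\sum r_x$. Since $\sum r_x\le NR$ and $\sum1/r_x\ge N/R$, we get $\phi_*\le2\theta R^2$. Hence $D\lesssim\theta^2NR^3$, and (14) holds again.

*Choice of frequency.* Put

$$\eta=\varepsilon^{1/2}N^{-1/6},\qquad\theta_1=\eta\varepsilon N,\qquad \Gamma(\theta)^2=\frac1N\sum|g_x|^2.$$

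The function $\Gamma$ is continuous and does not depend on the orientation chosen in A.2. A first-step decomposition gives $|g_x|\ge1/(|s|+2)$, so $\Gamma(1)\ge1/4\ge\eta$.

Let $\theta$ be the smallest number in $[\theta_1,1]$ with $\theta\Gamma(\theta)\ge\eta$, and orient the line for this $\theta$. If $\theta=\theta_1$, then $\Gamma\ge1/(\varepsilon N)$. If $\theta>\theta_1$, then $\theta\Gamma=\eta$ and $\Gamma\le1/(\varepsilon N)$. By (5), it suffices to show

$$\theta E(\theta)\gtrsim\frac\eta\varepsilon=\frac{\theta_1}{\varepsilon^2N}.\tag{15}$$

*Case $\Xi\ge1$.* Here $n<N$ in (12). By (13), both $E(\theta)$ and $N\Gamma^2$ are

$$\gtrsim\min\{1/(\varepsilon^2N),\ \theta^{-3/2}\}.$$

If the first entry attains the minimum, (15) follows. This covers $\theta=\theta_1$, because $\varepsilon N\le1$. Otherwise $\theta>\theta_1$ and $N\eta^2/\theta^2=N\Gamma^2\gtrsim\theta^{-3/2}$. Then

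$$\theta E(\theta)\gtrsim\theta^{-1/2}\gtrsim\frac1{N\eta^2}=\frac{\eta}{\varepsilon}\,(\varepsilon N)^{-1/2}\ge\frac\eta\varepsilon .$$

*Case $\Xi<1$.* By (13),

$$E(\theta)\ge N\Gamma^2\sum_{p\ge1}e^{-p\Xi}\gtrsim\frac{N\Gamma^2}\Xi .$$

If $\theta=\theta_1$, this is $\gtrsim1/(\varepsilon^2N)$, and (15) follows. Suppose $\theta>\theta_1$. For $0\le x<N$ we have $|V_{x+1}|\ge|V_N|\ge1/4$. So $r_x\le4|g_x|$ and $R\le4\Gamma$. By (9) and (14),

$$\Xi\lesssim\varepsilon N\Gamma+\varepsilon^2N\Gamma^2+\theta^2N^{4/3}\Gamma^3\lesssim\varepsilon N\Gamma,$$

where we used $\varepsilon\Gamma\le1$ and $\theta^2\Gamma^2=\varepsilon N^{-1/3}$. Hence $\theta E(\theta)\gtrsim\theta\Gamma/\varepsilon=\eta/\varepsilon$. This proves Theorem 1(a).

### A.5. Doubly-stochastic weights

For doubly-stochastic weights, $\nu=p_x^+-p_{x+1}^-$ does not depend on $x$. Start the walk $X_t$ uniformly on the ring, and let $\Delta_t$ be its lifted displacement. Put $f(x)=p_{x+1}^--p_x^-$. The mean step from $x$ is $f(x)+\nu$, and for the time-reversed walk it is $f(x)-\nu$.

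Subtracting the backward martingale decomposition from the forward one, as in Lyons and Zheng [10], gives

$$2(\Delta_t-\nu t)=\mathcal M_t-\mathcal M_t'+f(X_0)-f(X_t),\qquad \mathbb E\mathcal M_t^2\le t,\quad \mathbb E\mathcal M_t'^2\le t.$$

So with probability at least $3/4$, $\Delta_t$ lies in a fixed set of at most $4\sqrt t+5$ integers. The Cauchy–Schwarz inequality gives

$$\frac1N\sum_{k,\ell}P^t(k,\ell)^2\ge\frac{9}{16(4\sqrt t+5)}.$$

Summing against $\rho^{2t}$ shows that the average gain is $\gtrsim T^{1/2}$. Conversely, the weights $(\frac14,\frac12,\frac14)$ give

$$K(k)=\frac1N\sum_{r=0}^{N-1}\frac1{1-\rho^2\cos^4(\pi r/N)}\lesssim\frac TN+T^{1/2}.$$

This proves Theorem 1(c).

## Appendix B. Construction of the Weights

### B.1. Relays and pools

From a *relay*, the walk steps forward with probability one. A *pool* of size $d$ consists of $d$ consecutive sites. From each of them the walk steps forward with probability $1/4$. From each but the first it steps backward with probability $1/4$. Otherwise it stays in place. A walk on the line never returns to a pool it has left, so the crossing times of different pools are independent.

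Let $B$ be the symmetric $d\times d$ transition matrix inside a pool. With $\omega_j=(2j-1)\pi/(2d+1)$ for $1\le j\le d$, its eigenvectors are $x\mapsto\cos((x-\frac12)\omega_j)$, of squared norm $(2d+1)/4$. Its eigenvalues are $\beta_j=\cos^2(\omega_j/2)$, so $1-\beta_j\asymp j^2/d^2$. The spectral expansion and a direct check give, respectively,

$$\sum_t\sum_yB^t(x,y)^2\le\frac2d\sum_j\frac1{1-\beta_j^2}\lesssim d,\qquad\sum_tB^t(1,y)=4(d+1-y)\le4d.\tag{16}$$

By Cramer's rule, the crossing time has generating function

$$\frac{(z/4)^d}{\det(I-zB)}=\prod_{j=1}^d\frac{(1-\beta_j)z}{1-\beta_jz}.$$

It is therefore a sum of independent geometric variables, a classical fact for birth-and-death chains [11]. The crossing-time law $f$ of any stretch of relays and whole pools is thus log-concave, and hence unimodal.

If the stretch contains $n\ge1$ pools of size at least $d$, then

$$\max_tf(t)\lesssim\frac1{d^2\sqrt n}.\tag{17}$$

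Indeed, keep only the geometric variable with $j=1$ from each of these pools. For $n=1$, its largest probability is $1-\beta_1\lesssim d^{-2}$. For $n\ge2$, the characteristic function of their sum is at most $(1+c\,d^4\theta^2)^{-n/2}$ in modulus on $[-\pi,\pi]$, with $c>0$ absolute. Fourier inversion gives (17).

### B.2. The line

Fix $m=2^J$ with $m^3\le T$, and put $b=(4/3)^J$. Divide $\mathbb Z$ into consecutive *cells* indexed by $n\in\mathbb Z$. Cell $n$ begins with a pool of size $2^j$, where $j\le J$ is maximal such that $6^j$ divides $n$. The pool is followed by at least $\lceil b\rceil-1$ and at most $5b$ relays. Each cell has at least $b$ sites, and $6^Jb=m^3$.

**Lemma 2.** *This walk has $K(x)\lesssim\sqrt{T/m}$ for every $x$.*

*Proof.* Call $\sum_t\rho^{2t}P^t(x,y)^2$ the *cost* of site $y$. Renumber the cells so that $x$ lies in cell $0$, and let $f_n$ be the law of the entrance time into cell $n\ge1$.

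The occupation probability of a site in cell $n\ge1$ is the convolution of $f_n$ with its occupation probability from the cell's entrance. Young's inequality and (16) give two bounds:

1. A pool of size $d$ costs $\lesssim d$, and a relay costs at most $1$. This also holds in cell $0$.
2. In cell $n\ge1$, a pool of size $d$ costs at most $16d^3F_n$ and a relay at most $F_n$, where
$$F_n=\sum_t\rho^{2t}f_n(t)^2\le\rho^{2(n-1)b}\max_t f_n(t).$$

By the first bound, cells $0$ and $1$ cost $\lesssim m$.

For $0\le r<J$, let group $r$ consist of the cells $6^r<n\le6^{r+1}$. Before entering any of them, the walk crosses a whole pool of size at least $2^r$. So $F_n\lesssim4^{-r}$ by (17).

Exactly one of the cells $1,\dots,6^{r+1}$ has a pool larger than $2^r$. Call that pool *exceptional* if it lies in group $r$. By this uniqueness, an exceptional pool is larger than every exceptional pool of an earlier group. The exceptional pools thus have distinct dyadic sizes, and by the first bound they cost $\lesssim m$ in total.

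By the second bound, the rest of group $r$ costs

$$\lesssim4^{-r}\Big(6^{r+1}b+\sum_{j\le r}6^{r+1-j}8^j\Big)\lesssim b\,(3/2)^r.$$

The sum over $r<J$ is $\lesssim b(3/2)^J=m$.

Finally, consider the cells $p6^J<n\le(p+1)6^J$, where $p\ge1$. The walk has already crossed $p$ pools of size $m$, so $F_n\lesssim e^{-2pm^3/T}/(m^2\sqrt p)$. In any $6^J$ consecutive cells,

$$\#\{\text{relays}\}+\sum_{\text{pools}}d^3\le5m^3+\sum_{j\le J}6^{J-j}8^j\lesssim m^3.\tag{18}$$

These cells therefore cost in total

$$\lesssim m\sum_{p\ge1}\frac{e^{-2pm^3/T}}{\sqrt p}\lesssim\sqrt{T/m}.$$

Since $m\le\sqrt{T/m}$, the lemma follows. ∎

### B.3. The ring

Let $m$ be the largest power of two with $m^3\le\min\{T,N/3\}$. With the minimum number of relays, a period of $6^J$ cells has length $\Lambda\in[m^3,\frac52m^3]$. Place $n_0=\lfloor N/\Lambda\rfloor\asymp N/m^3$ periods around the ring. Distribute the remaining sites among the cells as extra relays, as evenly as possible. No cell then has more than $5b$ relays.

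The initial passage through the starting cell costs $\lesssim m$. After it, the walk restarts from the entrance $o$ of the next cell. An independent delay cannot increase the discounted $\ell^2$ norm, so it suffices to bound $K(o)$.

Let $H_y(t)$ be the probability of being at $y$ at time $t$ during the first lap from $o$. Let $U_p$ be the law of the time needed for $p$ laps, and let $U=\sum_{p\ge1}U_p$. Then

$$P^t(o,y)=H_y(t)+(U*H_y)(t).$$

Lemma 2 bounds the contribution of the first term. By (16) and (18), $\sum_y(\sum_tH_y(t))^2\lesssim N$. Young's inequality therefore gives

$$K(o)\lesssim\sqrt{T/m}+N\sum_t\rho^{2t}U(t)^2.\tag{19}$$

Here $U(t)$ is the probability that a lap ends at time $t$, and lap endings are at least $N$ steps apart. A unimodal law $f$ assigns mass at most $2\max f+1/N$ to any set with this spacing. Indeed, apart from the nearest point on each side of the mode, each point has mass at most the average of $f$ over the $N$ integers extending from it toward the mode, and these blocks are disjoint.

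Apply this with $f=U_p$ and average over the random set of lap endings. By (17),

$$\sum_tU_p(t)U(t)\lesssim\frac1{m^2\sqrt{pn_0}}+\frac1N\lesssim\frac1{\sqrt{pNm}}+\frac1N.$$

Since $U_p$ is supported on $t\ge pN$, the last term of (19) is

$$\lesssim N\sum_{p\ge1}e^{-2pN/T}\Big(\frac1{\sqrt{pNm}}+\frac1N\Big)\lesssim\sqrt{T/m}+\frac TN.$$

As $m\asymp\min\{T,N\}^{1/3}$, this proves Theorem 1(b).

### B.4. Connected networks

Let $m$ be the largest power of two with $m^3\le T$. Take a breadth-first tree rooted at $c$. Lay the pattern of B.2 along its levels, with "forward" meaning toward the root. The first site of a pool is then its deepest level.

Call a node in a pool *complete* if it has a descendant, possibly itself, in that deepest level. A complete node uses the pool probabilities. It moves forward to its parent and, unless it is in the deepest level, backward to a fixed complete child. All other nodes act as relays.

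From any node, after at most $m$ deterministic steps, the depth follows the walk of B.2. Merging the nodes of a level can only increase a sum of squared probabilities. By Lemma 2, the levels covered by the pattern therefore contribute $\lesssim T^{1/3}$ to every $K(k)$. It remains to end the pattern near the root.

*The node $c$ has $n_c\ge T$ neighbors.* Let the last cell end at depth $2$. Each neighbor of $c$ moves to $c$ with probability $1/m$ and otherwise stays in place. The node $c$ moves to a uniformly chosen neighbor. For $k$ of depth at most one and $t\ge1$,

$$\sum_\ell P^t(k,\ell)^2\le\frac1{m^2}+2\Big(1-\frac1m\Big)^{2t}+\frac2{n_c}.$$

Hence $K(k)\lesssim T/m^2+m\lesssim T^{1/3}$. A deeper starting point reaches this part of the tree after a random delay, which cannot increase its contribution. So $K$ and $\widetilde K$ are $\lesssim T^{1/3}$ at every node.

*At most $N/T$ nodes lie within distance $L$ of $c$.* Let the last cell end at depth $1$, and make $c$ absorbing. If $k$ has depth at least $T\ln T$, the root contributes at most $T\rho^{2T\ln T}\le1$ to $K(k)$. So $K(k)\lesssim T^{1/3}$ at all such nodes.

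If $k$ has depth greater than $L$, the walk stays at depth at least $T\ln T$ up to time $T\ln T$. Later times have total weight at most $2/T$ in $\widetilde K(k)$, and $K\le T$ everywhere. Thus $\widetilde K(k)\lesssim T^{1/3}$. The remaining nodes form a fraction at most $1/T$ of the network and have $\widetilde K\le2T$. The bound on the average follows.

*Existence of $c$.* If the diameter is at least $(2L+1)\lceil T\rceil$, there are $\lceil T\rceil$ disjoint balls of radius $L$, and one of them has at most $N/T$ nodes. If $N\ge T^{L+2}$ and all degrees are below $T$, every such ball has at most $T^{L+1}\le N/T$ nodes. This proves Theorem 2.

## References

[1] Z. J. Towfic, J. Chen, A. H. Sayed, On distributed online classification in the midst of concept drifts, *Neurocomputing* 112 (2013); arXiv:1301.0047.

[2] A. H. Sayed, Adaptation, learning, and optimization over networks, *Foundations and Trends in Machine Learning* 7 (2014).

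[3] T. Vogels, H. Hendrikx, M. Jaggi, Beyond spectral gap: the role of the topology in decentralized learning, *NeurIPS* (2022); arXiv:2206.03093.

[4] X. Li, Q. Lei, W. B. Wu, Beyond Gaussian calibration: local inference in decentralized SGD, arXiv:2611.28370 (2026).

[5] B. Gerencsér, Markov chain mixing time on cycles, *Stochastic Processes and their Applications* 121 (2011).

[6] P. Diaconis, S. Holmes, R. M. Neal, Analysis of a nonreversible Markov chain sampler, *Annals of Applied Probability* 10 (2000).

[7] T. Vogels et al., RelaySum for decentralized deep learning on heterogeneous data, *NeurIPS* (2021).

[8] B. Liu et al., Row-stochastic matrices can provably outperform doubly stochastic matrices in decentralized learning, arXiv:2511.19513 (2025).

[9] H. Kesten, M. V. Kozlov, F. Spitzer, A limit law for random walk in a random environment, *Compositio Mathematica* 30 (1975).

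[10] T. J. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque* 157–158 (1988).

[11] J. A. Fill, The passage time distribution for a birth-and-death chain: strong stationary duality gives a first stochastic proof, *Journal of Theoretical Probability* 22 (2009).
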